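# Dimension bounds for SOS relaxations of sensor network localization

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite programming (SDP) relaxation of sensor network localization cannot tell the plane from higher dimensions, while sum of squares (SOS) relaxations sometimes can. We ask how many dimensions a network with $n$ points can need when the SOS relaxation of order $k$ accepts its distances as exactly planar. For each fixed $k\ge2$, we show that the worst case is $\Theta(n)$. For each fixed $k\ge 3$, it drops to $\Theta(n^{5/6})$ if a certain $2\times2$ determinant of the data is nonzero on every $K_{3,3}$ subgraph. The same estimates hold for the smallest dimension in which unique realizability of a noiseless network guarantees that the relaxation localizes it. The lower bounds are unconditional and come from explicit, nongeneric networks.

**Keywords** Sensor network localization · Sum of squares relaxation · Semidefinite programming relaxation · Embedding dimension

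## 1 Introduction

An instance of the sensor network localization problem consists of *sensors* $x_1,\dots,x_m\in\mathbb R^2$ with unknown positions, *anchors* $x_{m+1},\dots,x_n\in\mathbb R^2$ with known positions, and a length $d_{ij}>0$ for each pair in a set $\mathcal A$ of *edges*. The task is to solve

$$f_{ij}(x):=\|x_i-x_j\|^2-d_{ij}^2=0\qquad\forall (i,j)\in\mathcal A. \tag{1}$$

The network is *noiseless* if the lengths are the exact distances in some planar configuration $x^{\rm true}$.

The problem is NP-hard [19], and it is usually approached through convex relaxations. The SDP relaxation of Biswas and Ye [4] amounts to solving (1) with the sensors free to leave the plane. So and Ye [20] showed that it is exact precisely when the true configuration is the only solution in every dimension. Gouveia and Pong [8] proved that the degree one SOS relaxation of Kim et al. [12] is equivalent to the SDP relaxation, and that Nie's degree two SOS relaxation [17] is at least as strong in the noiseless case. They also gave numerical evidence that Nie's relaxation can discard solutions that leave the plane, which they found surprising [8, Example 5].

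In this paper we ask how far this ability goes.

- If the SOS relaxation of order $k$ finds (1) feasible, in which dimension must (1) have a solution?
- In which dimension must a noiseless network be uniquely realizable for the relaxation to be sure to localize it?

Dimension $n+1$ is enough for both questions, already for the SDP relaxation. We show that for $k\ge2$ both answers are at least $n/(17k^2)$. Thus, in the worst case, a fixed order gains at most a constant factor. Our examples contain many $K_{3,3}$ subgraphs with degenerate lengths. If these are excluded, as happens when no three true positions are collinear, then dimension $4n^{5/6}$ is enough at order three. Among all networks without degenerate $K_{3,3}$ subgraphs, the exponent $5/6$ is optimal at every fixed order $k\ge3$.

The upper bounds we know from earlier work use only SDP feasibility. The main one is the bound $O(\sqrt{|\mathcal A|})$ of Barvinok [3] and Pataki [18], which is linear in $n$ for dense networks. In the other direction, positive semidefinite completion is NP-hard with a gap in the rank: $d$ against $2d$ in [10], and $d$ against $2^{(1-o(1))d/2}$ for large constant $d$ in [7]. Stronger gaps for a promise rank problem over finite fields appear in [9], and the SOS degree of rank statements in linear algebra is studied in [14]. We are not aware of earlier bounds on the dimension of networks accepted by SOS relaxations beyond those valid for the SDP relaxation.

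We fix notation in Sect. 2 and recall the relaxations in Sect. 3. Sect. 4 contains the linear lower bound. Sect. 5 treats nondegenerate networks, and Sect. 6 discusses what remains open.

## 2 Notation

We write $e=(1,0)^T$ and $[k]=\{1,\dots,k\}$. Sensors and anchors are both called *points*. Every network has at least one anchor, and every edge contains a sensor. As in [8], $\beta^k$ is the set of monomials of degree at most $k$ in the sensor coordinates. A real vector $y$ indexed by $\beta^{2k}$ defines a linear functional $L_y$ on polynomials of degree at most $2k$. Its moment matrix $M_{\beta^k}(y)$ has entries $L_y(ss')$ for $s,s'\in\beta^k$. Hence $M_{\beta^k}(y)\succeq0$ means that $L_y(g^2)\ge0$ whenever $\deg g\le k$.

For $h\ge2$ we identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}\subseteq\mathbb R^h$. A *realization in $\mathbb R^h$* is a solution of (1) with sensors in $\mathbb R^h$ and anchors at their given positions. A noiseless network is *uniquely realizable in $\mathbb R^h$* if $x^{\rm true}$ is its only realization there. Constants in $O(\cdot)$ are absolute.

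## 3 Relaxations and realizations

### 3.1 SOS type relaxations

For $k\ge1$, the relaxation of (1) of order $k$, in the sense of Lasserre [16], has the solution set

$$\mathcal S_k:=\left\{y:\ y_1=1,\ M_{\beta^k}(y)\succeq0,\ L_y(gf_{ij})=0\ \ \forall (i,j)\in\mathcal A,\ \deg g\le 2k-2\right\}.$$

Truncation maps $\mathcal S_{k+1}$ into $\mathcal S_k$. The set $\mathcal S_1$ consists of the feasible points of value zero of the relaxation in [12]. Nie's relaxation minimizes $\sum L_y(f_{ij}^2)$ subject to $y_1=1$ and $M_{\beta^2}(y)\succeq0$. By the Cauchy–Schwarz inequality, its feasible points of value zero form $\mathcal S_2$. In the noiseless case, $\mathcal S_2$ is therefore the set called $\mathcal S_{\rm mom}$ in [8].

**Definition 1** A network is *accepted at order $k$* if $\mathcal S_k\neq\emptyset$. A noiseless network is *localized at order $k$* if $L_y(x_i)=x_i^{\rm true}$ for all $i\le m$ and all $y\in\mathcal S_k$. Among networks with at most $n$ points:

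(a) $D_k(n)$ is the least $h\ge2$ such that every network accepted at order $k$ has a realization in $\mathbb R^h$;

(b) $\Lambda_k(n)$ is the least $h\ge2$ such that every noiseless network uniquely realizable in $\mathbb R^h$ is localized at order $k$.

### 3.2 From moments to realizations

We use the theorem of Barvinok and Pataki [3, 18]: if $t$ linear equations in a symmetric matrix have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le t$.

For $y\in\mathcal S_1$, let $\mathcal J_y$ be the span of the products $\ell\ell'$, where $\ell,\ell'$ are affine polynomials and $L_y(\ell^2)=0$. Part (a) of the next lemma is a form of the known passage from degree one moments to SDP solutions [8, 12].

**Lemma 1** *Let $y\in\mathcal S_1$.*

(a) *If $M_{\beta^1}(y)$ has rank $r$, there is a realization in dimension $\min\{2r,m+2\}$ in which each sensor $i$ projects to $L_y(x_i)$ in the plane.*

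(b) *Let $\mathcal E\subseteq\mathcal A$ be such that every $f_{ij}$ is, modulo $\mathcal J_y$, a linear combination of those indexed by $\mathcal E$. Fix one planar coordinate $\xi$ of one sensor. Then there is a realization with $\xi=L_y(\xi)$ in dimension at most $2\sqrt{2|\mathcal E|+4}$.*

*Proof* (a) Write $M_{\beta^1}(y)=RR^T$, where $R$ has $r$ columns. Since $y_1=1$, we may rotate the columns so that the row indexed by $1$ is $(1,0,\dots,0)$. Column $s$ contains a vector $x_{i,s}\in\mathbb R^2$ for each sensor $i$, and $x_{i,1}=L_y(x_i)$. Place sensor $i$ at $(x_{i,1},\dots,x_{i,r})\in\mathbb R^{2r}$. The squared length of each edge is then $L_y(\|x_i-x_j\|^2)=d_{ij}^2$. The plane and the $m$ sensors span at most $m+2$ dimensions.

(b) For each $\Phi\succeq0$ there is a unique $y'$ with $M_{\beta^1}(y')=R\Phi R^T$, and $L_{y'}$ vanishes on $\mathcal J_y$. Consider the $|\mathcal E|+2$ linear equations

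$$y'_1=1,\qquad L_{y'}(\xi)=L_y(\xi),\qquad L_{y'}(f_{ij})=0\quad\forall(i,j)\in\mathcal E.$$

They hold for $\Phi=I$, so they hold for some $\Phi\succeq0$ of rank at most $\sqrt{2|\mathcal E|+4}$. The corresponding $y'$ lies in $\mathcal S_1$, and we apply (a) to it. □

Part (a) gives $D_k(n),\Lambda_k(n)\le n+1$ for every $k$.

## 4 A linear lower bound at every order

Our first result shows that, for fixed $k$, the last bound has the right order of growth.

**Theorem 1** *Let $k,h\ge2$. There is a noiseless network $\mathcal N$ with rational data and*

$$(12k+1)(kh+1)+4\ \le\ 17k^2h$$

*points such that:*

(a) *$\mathcal N$ is uniquely realizable in $\mathbb R^h$, but is not localized at order $k$;*

(b) *adding one edge gives a network $\mathcal N^+$ that is accepted at order $k$, but has no realization in $\mathbb R^h$.*

Taking $h=\lfloor n/(17k^2)\rfloor$ whenever this is at least $2$, we obtain the following.

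**Corollary 1** *For $k\ge2$, both $D_k(n)$ and $\Lambda_k(n)$ lie between $n/(17k^2)$ and $n+1$.*

The network models $k$ balls and $q$ bins. It has a switch which, when thrown, requires each bin to contain at least a small amount $\eta$. In $\mathbb R^h$ a ball can be spread over at most $h$ bins, so the switch cannot be thrown if $q>kh$. The relaxation of order $k$ will nevertheless accept a random placement of the balls. The weakness of SOS relaxations on covering inequalities with a small right-hand side is known from 0/1 programming; see Kurpisz et al. [15].

Throughout this section,

$$q=kh+1,\qquad \eta=9^{-3k^2}(q+1)^{-k}. \tag{2}$$

### 4.1 The network

Call two points *linked* if they form an edge or are both anchors, so that their distance is prescribed. We use two standard operations on linkages. The second is the rigidified parallelogram of Kapovich and Millson [11].

**(R)** Let $p,p'$ be linked at distance $d$, and let $\theta\notin\{0,1\}$. Add a sensor joined to $p$ and $p'$ by edges of lengths $|\theta|d$ and $|1-\theta|d$. Equality holds in a triangle inequality, so in every dimension the new sensor is at $(1-\theta)p+\theta p'$.

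**(P)** Let $p$ be linked to $p'$ and $p''$ at distances $d'$ and $d''$. Add a sensor $p^*$ joined to $p''$ with length $d'$ and to $p'$ with length $d''$. Add the midpoints of $pp'$ and $p''p^*$ by (R), and join them with length $d''$. The vectors $p''-p$ and $p^*-p'$ and their average all have norm $d''$, so they are equal. Hence $p^*=p'+p''-p$ in every dimension. We denote this operation by $\mathrm P(p;p',p'')$. It adds three sensors.

Conversely, if the old points have their prescribed distances, then placing the new sensors by these formulas satisfies all the new edges. This remains true in $\mathbb C^2$, with $\|x\|^2$ read as the polynomial $x^Tx$.

The network $\mathcal N$ has anchors $0$ and $e$. It is built in four steps, with $v\in[k]$ indexing the balls and $a,b\in[q]$ the bins.

1. Add a sensor $u_0$ with a unit edge to $0$. Add the point $-\eta u_0$ by (R).
2. For all $v,a$, add a sensor $u_{va}$ with a unit edge to $0$. Add $-u_{va}$ by (R), and add $\bar u_{va}=e-u_{va}$ by $\mathrm P(0;-u_{va},e)$.
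3. Add unit edges from $u_{va}$ to $\bar u_{vb}$ for all $v$ and $a\ne b$, and from $u_0$ to every $\bar u_{va}$.
4. For each $a$, let $w_{0a}$ be the anchor $e$. For $v=1,\dots,k$ in turn:
   - add a sensor $t_{va}$ with edges of length $v/2$ to $0$ and to $w_{v-1,a}$;
   - add $t_{va}+u_{va}$ by $\mathrm P(0;t_{va},u_{va})$;
   - add $w_{va}=w_{v-1,a}+u_{va}$ by $\mathrm P(t_{va};w_{v-1,a},t_{va}+u_{va})$.

   Finally, add a sensor $t_{k+1,a}$ with edges of length $(k+1-\eta)/2$ to $-\eta u_0$ and to $w_{ka}$.

There are $(12k+1)q+2$ sensors. The true positions are given by

$$u_0=-e,\qquad u_{va}=e,\qquad t_{va}=\tfrac v2e\ \ (v\le k),\qquad t_{k+1,a}=\tfrac{k+1+\eta}2e, \tag{3}$$

together with the formulas in (R) and (P). They give $\bar u_{va}=0$ and $w_{va}=(v+1)e$, and all edges have their prescribed lengths.

The network $\mathcal N^+$ has one more edge, of length $1+\eta$, from $-\eta u_0$ to the anchor $e$. The configuration (3) violates this edge.

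**Lemma 2** *The network $\mathcal N$ is uniquely realizable in $\mathbb R^h$.*

*Proof* For unit vectors $u,u'$ we have

$$\|u-(e-u')\|^2=1+2(e-u)^T(e-u').$$

In any realization, the edges of Step 3 therefore give

$$(e-u_{va})^T(e-u_{vb})=0\quad(a\ne b),\qquad (e-u_0)^T(e-u_{va})=0. \tag{4}$$

Suppose the realization lies in $\mathbb R^h$. For each $v$, at most $h$ of the pairwise orthogonal vectors $e-u_{va}$ are nonzero. Since $q>kh$, some bin $a$ has $u_{va}=e$ for all $v$, and so $w_{ka}=(k+1)e$. The two edges at $t_{k+1,a}$ imply

$$\|(k+1)e+\eta u_0\|\le k+1-\eta,$$

which forces $u_0=-e$.

The second equation in (4) now gives $e^Tu_{va}=1$, hence $u_{va}=e$, for all $v$ and all $a$. It follows that $w_{va}=(v+1)e$. The two edges that were added with each $t_{va}$, $v\le k+1$, are then stretched straight, so (3) holds. The remaining sensors are determined by (R) and (P). □

### 4.2 A false solution of the relaxation

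Let $\Omega=\{0,1,\dots,q\}^k$. An element $c\in\Omega$ puts ball $v$ in bin $c_v$, or leaves it out if $c_v=0$. Let $z_{va}(c)$ be the indicator of $c_v=a$, and set

$$N_{va}=z_{1a}+\dots+z_{va},\qquad N_{0a}=0.$$

For $A\subseteq[q]$, let $\Omega_A$ be the set of $c$ for which every bin in $A$ is occupied. We first show that a polynomial of low degree is controlled by its values on $\Omega_A$.

**Lemma 3** *Let $|A|\le k$, and let $f$ be a polynomial of degree at most $k-|A|$ in the $z_{va}$. Then*

$$\max_\Omega|f|\le 3^{k(k+1)}\max_{\Omega_A}|f|.$$

*Proof* Let $\mu=\max_{\Omega_A}|f|$. We prove by induction on $d\le k-|A|$ that $\deg f\le d$ implies $\max_\Omega|f|\le(3^{k(d+1)}-1)\mu$. For $d=-1$ we have $f=0$.

On $\Omega$ we have $z_{va}^2=z_{va}$ and $z_{va}z_{vb}=0$ for $a\neq b$. So we may write $f=\sum f_S$ over $S\subseteq[k]$ with $|S|\le d$, where $f_S$ is a combination of monomials $\prod_{v\in S}z_{v,a_v}$.

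Fix $S$ with $|S|=d$, and fix $c\in\Omega$. Since $k-d\ge|A|$, we can choose a placement of the balls outside $S$ that occupies all of $A$. For $T\subseteq S$, let $c^T\in\Omega_A$ use this placement outside $S$, agree with $c$ on $T$, and be zero on $S\setminus T$. Then

$$f_S(c)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(c^T).$$

Indeed, every other $f_{S'}$ is independent of some ball in $S$ and cancels, while $f_S(c^T)=0$ unless $T=S$. Thus $|f_S|\le2^d\mu$ on $\Omega$.

It follows that $\varphi=\sum_{|S|=d}f_S$ satisfies $|\varphi|\le\binom kd2^d\mu\le(3^k-1)\mu$ on $\Omega$. The polynomial $f-\varphi$ has degree at most $d-1$ and is bounded by $3^k\mu$ on $\Omega_A$. By induction,

$$\max_\Omega|f|\le(3^k-1)\mu+(3^{kd}-1)3^k\mu=(3^{k(d+1)}-1)\mu.\qquad\square$$

**Lemma 4** *The network $\mathcal N^+$ has a solution $y\in\mathcal S_k$ with $L_y(u_0)=e$.*

*Proof* We average over complex solutions of (1). For $a\in[q]$ define

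$$\psi_{va}=N_{v-1,a}(v-N_{v-1,a})\quad(v\le k),\qquad \psi_{k+1,a}=(N_{ka}-\eta)(k+1-N_{ka}).$$

Given $c\in\Omega$ and square roots $\sigma_{va}=\pm\sqrt{\psi_{va}(c)}\in\mathbb C$, put

$$u_0=e,\qquad u_{va}=(1-2z_{va})e,$$

$$t_{va}=\left(\tfrac v2-N_{v-1,a},\ \sigma_{va}\right)^T\ \ (v\le k),\qquad t_{k+1,a}=\left(\tfrac{k+1-\eta}2-N_{ka},\ \sigma_{k+1,a}\right)^T.$$

Place the other sensors by (R) and (P). In particular, $w_{va}=(v+1-2N_{va})e$.

All edge equations of $\mathcal N^+$ hold. In Step 3 we have $u_{va}-\bar u_{vb}=(1-2z_{va}-2z_{vb})e=\pm e$ and $u_0-\bar u_{va}=u_{va}$. In Step 4, the first coordinate of $t_{va}$ lies halfway between those of the two points to which it was attached, and

$$\left(\tfrac v2-N_{v-1,a}\right)^2+\psi_{va}=\left(\tfrac v2\right)^2,\qquad \left(\tfrac{k+1+\eta}2-N_{ka}\right)^2+\psi_{k+1,a}=\left(\tfrac{k+1-\eta}2\right)^2.$$

The extra edge of $\mathcal N^+$ holds because $u_0=e$.

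Let $L_y(g)$ be the average of $g$ over these configurations, with $c$ uniform in $\Omega$ and the signs uniform and independent. Odd powers of each $\sigma_{va}$ average to zero, so $y$ is real. Clearly $y_1=1$, $L_y(u_0)=e$ and $L_y(gf_{ij})=0$. It remains to prove that $M_{\beta^k}(y)\succeq0$.

Let $g$ be a real polynomial of degree at most $k$. Each sensor coordinate is a real affine function of $z$ and $\sigma$, and each $\psi_{va}$ has degree at most two in $z$. Replacing $\sigma_{va}^2$ by $\psi_{va}$ therefore gives

$$g=\sum_{J}g_J(z)\prod_{(v,a)\in J}\sigma_{va},\qquad \deg g_J\le k-|J|,$$

where $J\subseteq[k+1]\times[q]$, $|J|\le k$, and each $g_J$ is real. Averaging over the signs yields

$$L_y(g^2)=\frac1{|\Omega|}\sum_J\ \sum_{c\in\Omega}g_J^2\,\psi_J,\qquad \psi_J:=\prod_{(v,a)\in J}\psi_{va}. \tag{5}$$

We show that each inner sum is nonnegative. Fix $J$, let $A=\{a:(k+1,a)\in J\}$, and factor $\psi_J=W\,\Theta\,\Pi$, where

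$$W=\prod_{(v,a)\in J,\ v\le k}N_{v-1,a},\qquad \Theta=\prod_{(v,a)\in J}(v-N_{v-1,a}),\qquad \Pi=\prod_{a\in A}(N_{ka}-\eta).$$

The polynomial $f=g_JW$ has degree at most $k-|A|$. The three factors are bounded as follows.

- The values of $W$ are integers between $0$ and $k^k$, so $k^{-k}f^2\le g_J^2W\le f^2$ on $\Omega$.
- Since $0\le N_{v-1,a}\le v-1$, we have $1\le\Theta\le(k+1)^k$.
- On $\Omega_A$ we have $\Pi\ge2^{-k}$. Elsewhere one factor of $\Pi$ equals $-\eta$, so $|\Pi|\le\eta k^k$.

Let $\mu=\max_{\Omega_A}|f|$. The terms with $c\in\Omega_A$ are nonnegative, and one of them is at least $(2k)^{-k}\mu^2$. Bounding the other terms by Lemma 3, we get

$$\sum_{c\in\Omega}g_J^2\psi_J\ \ge\ \Big[(2k)^{-k}-\eta\,(q+1)^k\,k^k(k+1)^k\,9^{k(k+1)}\Big]\mu^2.$$

The bracket is nonnegative by (2), since $2k^2(k+1)\le9^k$ and $k^2+k(k+1)\le3k^2$. Hence (5) is nonnegative. □

*Proof of Theorem 1* The vector of Lemma 4 also belongs to the set $\mathcal S_k$ of $\mathcal N$, and it places $u_0$ at $e$ instead of $-e$. Together with Lemma 2, this proves (a). Lemma 4 also shows that $\mathcal N^+$ is accepted. By Lemma 2, a realization of $\mathcal N^+$ in $\mathbb R^h$ would have to be (3), which violates the extra edge. This proves (b). □

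*Example 1* Take $k=2$. For every $h\ge2$ we obtain a network with $50h+29$ points that is uniquely realizable in $\mathbb R^h$ and is not localized by Nie's SOS relaxation. Since the sparse-SOS relaxation is weaker [8], it fails as well. On $\mathcal S_2$, the linear function $y\mapsto L_y(e^Tu_0)$ is nonconstant and has minimum $-1$. Hence every solution in the relative interior of $\mathcal S_2$ misplaces $u_0$.

## 5 Nondegenerate networks

Step 3 of the construction creates many copies of $K_{3,3}$ with all lengths equal. We now determine what happens when such degeneracies are excluded.

Consider a complete bipartite subgraph with sides $\{a_0,a_1,\dots\}$ and $\{b_0,b_1,\dots\}$, and put

$$C_{st}=\tfrac12\left(d_{a_sb_0}^2+d_{a_0b_t}^2-d_{a_sb_t}^2-d_{a_0b_0}^2\right).$$

Expanding the squares gives the polynomial identity

$$(x_{a_s}-x_{a_0})^T(x_{b_t}-x_{b_0})-C_{st}=\tfrac12\left(f_{a_sb_0}+f_{a_0b_t}-f_{a_sb_t}-f_{a_0b_0}\right). \tag{6}$$

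**Definition 2** A network is *nondegenerate* if $C=(C_{st})_{s,t=1,2}$ is nonsingular for every $K_{3,3}$ subgraph. We write $D_k^*(n)$ and $\Lambda_k^*(n)$ for the quantities of Definition 1 restricted to nondegenerate networks.

This condition can be checked from the data. By (6), a noiseless network is nondegenerate whenever no three of its true positions, anchors included, are collinear. The condition alone does little for the SDP relaxation, as the next example shows.

*Example 2* Take $n\ge4$ generic points in $\mathbb R^{n-1}$. Use three of them as anchors, identify their plane with $\mathbb R^2$, and prescribe all distances involving a sensor. The network is nondegenerate. Its SDP relaxation has value zero, so it is accepted at order one by [8, Theorem 1]. Every realization is a simplex of dimension $n-1$, so $D_1^*(n)\ge n-1$.

At order three, the dimension drops by a power of $n$. The proof uses the connection between complete bipartite frameworks and the affine dependencies of their sides, which goes back to Bolker and Roth [5].

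**Theorem 2** *For $k\ge3$ and $n\ge2$, both $D_k^*(n)$ and $\Lambda_k^*(n)$ are at most $4n^{5/6}$.*

*Proof* Take a nondegenerate network and $y\in\mathcal S_3$. Choose $\mathcal E\subseteq\mathcal A$ so that its edge polynomials form a basis, modulo $\mathcal J_y$, of the span of all the $f_{ij}$. We claim that $\mathcal E$ contains no $K_{3,4}$.

Suppose it contains one, with sides $\{a_0,a_1,a_2\}$ and $\{b_0,\dots,b_3\}$. Define the $2\times2$ polynomial matrices

$$A=(x_{a_1}-x_{a_0}\ \ \ x_{a_2}-x_{a_0}),\qquad B=(x_{b_1}-x_{b_0}\ \ \ x_{b_2}-x_{b_0}).$$

Since $C$ is nonsingular, we may also define

$$w=x_{b_3}-x_{b_0}-BC^{-1}(C_{13},C_{23})^T=\sum_{t=0}^3\gamma_tx_{b_t}.$$

Here the $\gamma_t$ are constants with $\gamma_3=1$, $\sum_{t=0}^3\gamma_t=0$, and $\sum_{t=1}^3\gamma_tC_{st}=0$ for $s=1,2$. Thus (6) gives

$$(x_{a_s}-x_{a_0})^Tw=\tfrac12\sum_{t=0}^3\gamma_t\,(f_{a_0b_t}-f_{a_sb_t}),\qquad s=1,2. \tag{7}$$

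By (6) and (7), the entries of $A^TB-C$ and of $A^Tw$ are linear combinations of edge polynomials. Because the sensors lie in the plane, $A$ and $B$ are square, and we have the identity

$$\det(C)\,\|w\|^2=\det(B)\,w^T\operatorname{adj}(A^T)\,(A^Tw)-\big(\det(A^TB)-\det C\big)\|w\|^2.$$

Both terms on the right are sums of products $gf_{ij}$ with $\deg g\le4$. Hence $L_y(\|w\|^2)=0$, so each of the two coordinates $\ell$ of $w$ satisfies $L_y(\ell^2)=0$. The left side of (7) therefore lies in $\mathcal J_y$. As $\gamma_3=1$, this is a nontrivial linear dependence modulo $\mathcal J_y$ among the polynomials indexed by $\mathcal E$. This contradiction proves the claim.

By the Kővári–Sós–Turán theorem [13], a graph with at most $n$ vertices and no $K_{3,4}$ has at most $\frac12 3^{1/3}n^{5/3}+n$ edges. Thus $2|\mathcal E|+4\le4n^{5/3}$, and Lemma 1(b) gives a realization in dimension at most $4n^{5/6}$. This bounds $D_k^*(n)$.

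If the network is noiseless and $y$ recovers some coordinate $\xi$ incorrectly, apply Lemma 1(b) with that coordinate. The resulting realization differs from $x^{\rm true}$. This bounds $\Lambda_k^*(n)$. □

**Corollary 2** *Consider a noiseless network with $n$ points, no three of which are collinear in the true configuration. If it is uniquely realizable in dimension $\lfloor4n^{5/6}\rfloor$, then it is localized at order three.*

To show that the exponent in Theorem 2 is optimal, we spread the edges of Step 3 over copies of their endpoints. Splittings of this kind were studied in [2, 6]. The next lemma is a bipartite version of a known construction from the projective norm graphs of Alon et al. [1], and we give its short proof.

**Lemma 5** *For every $q$ there is a bipartite graph with $O(q^{6/5})$ vertices and no $K_{3,3}$, whose sides are partitioned into classes $V_1,\dots,V_q$ and $V'_1,\dots,V'_q$ so that every $V_a$ has an edge to every $V'_b$.*

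*Proof* Let $\rho$ be the least power of two with $\rho^5\ge4q$. Put $Q=\rho^2$, and let $\nu(X)=X^{Q+1}$ be the norm from $\mathbb F_{Q^2}$ to $\mathbb F_Q$. Split $\mathbb F_{Q^2}$ into two halves $F$ and $F'$. Join $(X,\alpha)\in F\times\mathbb F_Q^*$ to $(Y,\alpha')\in F'\times\mathbb F_Q^*$ when $\nu(X+Y)=\alpha\alpha'$. Here $X+Y\ne0$, because the characteristic is two.

Suppose three distinct vertices $(X_i,\alpha_i)$ have a common neighbor $(Y,\alpha')$. Then the $X_i$ are distinct. With $Z=1/(X_3+Y)$ and $\zeta_i=1/(X_i-X_3)$, we get

$$(Z+\zeta_i)(Z^Q+\zeta_i^Q)=\nu(\zeta_i)\,\alpha_i/\alpha_3,\qquad i=1,2.$$

Since $\zeta_1\neq\zeta_2$, subtracting these equations expresses $Z^Q$ as a nonconstant affine function of $Z$. Substituting back gives a quadratic equation for $Z$. As $Z$ determines $(Y,\alpha')$, there are at most two common neighbors.

Let $G$ be the subgroup of $\mathbb F_Q^*$ of order $\rho-1$, and let $T$ be a set of representatives of its $\rho+1$ cosets. On the first side take the classes $\{X\}\times\tau G$ with $\tau\in T$. On the second side take the classes $\{Y\}\times gT$ with $g\in G$. Since $(\tau G)(gT)=\mathbb F_Q^*$, any two classes on opposite sides are joined. Each side has at least $\rho^4(\rho-1)/2\ge q$ classes, each of size at most $\rho+1=O(q^{1/5})$. Keep $q$ classes on each side. □

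**Theorem 3** *Let $k,h\ge2$. There are networks with $O(k^{11/5}h^{6/5})$ points and no $K_{3,3}$ subgraph of each of the following kinds:*

(a) *a noiseless network that is uniquely realizable in $\mathbb R^h$ but is not localized at order $k$;*

(b) *a network that is accepted at order $k$ but has no realization in $\mathbb R^h$.*

*Consequently, $D_k^*(n)$ and $\Lambda_k^*(n)$ are at least $c\,n^{5/6}/k^{11/6}$ for an absolute constant $c>0$.*

*Proof* We modify $\mathcal N$ and $\mathcal N^+$ in the same way. A sensor $p'$ linked to a point $p$ can be copied by two applications of (R): add the midpoint $p''$ of $pp'$, and then the point $2p''-p$.

For each $v\in[k]$, take a new copy of the graph in Lemma 5. Represent the vertices of $V_a$ by copies of $u_{va}$ and those of $V_b'$ by copies of $\bar u_{vb}$. For $a\ne b$, replace the edge from $u_{va}$ to $\bar u_{vb}$ by one edge of this graph between $V_a$ and $V_b'$, with length one. Call these edges *special*. They contain no $K_{3,3}$. The network now has $O(kq^{6/5})$ points and $O(kq^{6/5})$ nonspecial edges.

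Next, replace each nonspecial edge $pp'$ of length $d$ by two new sensors $p_1,p_2$ and five edges. The edges $pp_1$, $p_1p_2$, $p_2p'$ have length $d/3$, and the edges $pp_2$, $p_1p'$ have length $2d/3$. In every dimension, these hold exactly when $\|p-p'\|=d$ and $p_1,p_2$ trisect the segment from $p$ to $p'$.

Neither new sensor lies in a $K_{3,3}$. Indeed, both have degree three. If $p_1$ were in a $K_{3,3}$, the opposite side would be $\{p,p',p_2\}$. The side containing $p_1$ would then be the neighborhood $\{p,p',p_1\}$ of $p_2$, and the two sides would overlap. The same applies to $p_2$. Hence the final graph has no $K_{3,3}$, and the network is nondegenerate.

Each added sensor is a fixed affine combination of old points. So, in every dimension, the realizations of the old and new networks correspond bijectively. The same formulas extend the complex configurations in Lemma 4, and the new coordinates are again affine in $z$ and $\sigma$. Thus Lemmas 2 and 4 hold for the modified networks, and (a) and (b) follow as in Theorem 1. Since $q=kh+1$, the number of points is $O(k^{11/5}h^{6/5})$. □

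## 6 Conclusion and further remarks

We determined, up to factors depending only on the order, how far SOS relaxations restrict the dimension in the worst case. For each fixed $k\ge2$, both $D_k(n)$ and $\Lambda_k(n)$ are $\Theta(n)$. In particular, the theorem of So and Ye has no general SOS counterpart in which uniqueness in $o(n)$ dimensions guarantees localization at a fixed order. For nondegenerate networks and fixed $k\ge3$ there is such a counterpart, and both quantities are $\Theta(n^{5/6})$.

Our lower bounds concern exact distances and special configurations. The true positions in Theorems 1 and 3 are collinear, and many of them coincide. Moreover, $\mathcal N^+$ becomes realizable in the plane when one length is changed by $2\eta$, which is inverse polynomial in $n$ for fixed $k$. Theorem 3 therefore does not show that Corollary 2 is optimal, and the right exponent for generic positions remains open.

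Two other questions are left unanswered. The identity in the proof of Theorem 2 has degree six, and we do not know whether that theorem holds at order two. We also do not know the correct dependence on $k$ in Corollary 1, or even whether $\limsup_{n\to\infty}D_k(n)/n$ tends to zero as $k$ grows.
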